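# Polynomial-Time Synthesis under Per-Attribute Privacy Has Error exp(−Θ(ε)), Assuming Exponentially Hard Local One-Way Functions

Claude

*Autonomous unpublished manuscript*

Private attributed graph generators often protect one attribute value or one edge rather than a whole person. This makes all pairwise correlations easy to measure. We ask how well they can be reproduced in a synthetic dataset.

Consider Boolean tables with n rows and n^{Θ(1)} columns, and the maximum error over two-way marginals. With unlimited time, the error is Õ(n^{−1/2}) at any constant privacy budget ε. Assuming an exponentially hard one-way function of constant locality, we prove that every polynomial-time synthesizer has error at least exp(−O(1+ε)). This holds for ε up to a small multiple of ln n and for δ ≤ n^{−1−Ω(1)}. The same bound holds, after normalization, for edge-private synthetic graphs that preserve degrees and common-neighbor counts.

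Unconditionally, for ε ≥ 1, we give an efficient table synthesizer with error O(e^{−3ε/2}) + Õ(n^{−1/2}), improving on the e^{−ε} of randomized response. For general Lipschitz statistics under pure privacy, no such improvement of the exponent is possible if one-way functions exist.

**CCS Concepts:** Security and privacy; Theory of computation → Computational complexity and cryptography.

**Additional Key Words and Phrases:** per-attribute privacy, edge privacy, synthetic data, randomized response

## 1 Introduction

An attributed graph records both who is connected and what each participant is like. A curator can release it under differential privacy (DP) as a list of noisy statistics or as a synthetic replacement. Analysts prefer the replacement because existing software runs on it unchanged.

PrivAGS [25] takes the second route. It aims to keep the pairwise correlations of many attributes, together with the neighborhood overlaps that make a graph cohesive. Its unit of privacy is one attribute value and one edge.

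At this granularity, measurement is easy. Flip each bit independently with probability 1/(1+e^ε) and remove the bias. For constant ε, this estimates all two-way marginals of d attributes within O(√(ln d/n)). Exhaustive search then finds a table that fits the estimates. The question is whether an efficient generator can do as well.

**Existing Solutions.** Practical systems [4, 18, 25] fit a model and sample from it, without a worst-case accuracy guarantee. Ullman and Vadhan [24] proved that accurate synthesis is hard when whole records are protected. Their argument deletes an entire signed record, so it gives no bound at a constant budget per attribute. Publishing the flipped table itself is efficient and has error about e^{−ε}. Three challenges separate these results.

**Challenge I: How can hardness survive when whole records are not protected?** Known hard records are redundant encodings, and per-attribute privacy lets a mechanism decode and republish redundant information. We let it do so. The signed part of each of our records is only a puzzle. Its solution is stored separately in very few nonzero cells.

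**Challenge II: How can the dependence on ε be tight?** Erasing t cells costs a factor e^{εt}. We pack ℓ constraints into each nonzero cell. This divides t by ℓ and costs only 2^{O(ℓ)} in accuracy, so ℓ = O(1+ε) suffices.

**Challenge III: How can an efficient generator beat plain bit flipping?** It must undo the effect of noise that it cannot locate. We show that a penalized greedy search does so, except for a loss caused by two noisy bits that influence the same attribute.

The contributions are the following.

- We prove that the best polynomial-time error for two-way marginals is exp(−Θ(ε)) for 1 ≤ ε ≤ c ln n. The lower bound assumes an exponentially hard local one-way function (Theorem 1). The upper bound is unconditional and has exponent 3/2 (Theorem 2).
- From ordinary one-way functions and the non-uniform exponential time hypothesis, we rule out error n^{−Ω(1)} at constant ε (Theorem 1).
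- We transfer both lower bounds to standard edge privacy (Theorem 3).
- Under the same local assumption, we determine the order of the error exponent for concentrated DP and for Rényi DP of large order (Corollary 1).
- Assuming only one-way functions, we show that randomized response is optimal within a factor O(ε) for Lipschitz statistics, under pure DP with fixed ε ≥ 1 (Theorem 4).

## 2 Related Work

### 2.1 Graph Structure Publishing

The generators of [4, 18, 25] target degrees, triangles, communities and Jaccard coefficients. Guarantees are known for triangle-motif cuts [21], and Eliáš et al. [8] preserve all cuts in polynomial time with small relative error and nearly linear additive error. Theorem 3 shows that neighborhood overlaps behave differently: under our main assumption, polynomial time gives only a constant-factor improvement over the trivial error when ε is constant.

### 2.2 Graph Attribute Publishing

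Ghazi, Kumar, Manurangsi and Steinke [13] study query release under per-attribute privacy and show large statistical gains over record-level privacy. Their general workload mechanisms operate over the exponentially large record domain.

Signature-based hardness is due to Dwork et al. [7]. Ullman and Vadhan [24] combined it with probabilistically checkable proofs to reach two-way marginals. Recent work extends this approach to coresets [11] and gives algorithms for workloads of small treewidth [12]. These results concern record-level privacy. We know of no earlier hardness result for marginals at a constant budget per attribute.

Several ingredients below are borrowed.

- The certificate in Section 5.2 follows [24].
- Lemma 1 adapts Applebaum's argument from local one-way functions to gap problems [1]. It keeps the constraint graph fixed, as in Feige and Jozeph [9].
- Guessing a weakly revealed solution in exponential time also yields hardness for optimization with noisy advice [14]. Section 5.4 addresses the low-noise end of that model [5, 14].
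- Our generator combines bit flipping, as in expander decoding [23], with exponential weights on queries, as in DualQuery [10].
- Theorem 4 uses a packing argument [16].

## 3 Preliminaries

### 3.1 Differential Privacy

A mechanism M is (ε,δ)-DP if Pr[M(X)∈E] ≤ e^ε Pr[M(X′)∈E] + δ for all neighbors X, X′ and all events E. We write ε-DP when δ = 0. Iterating the definition, inputs at distance t satisfy

$$\Pr[M(X)\in E]\le e^{\varepsilon t}\Pr[M(X')\in E]+t e^{\varepsilon t}\delta. \tag{1}$$

*Randomized response* flips every bit independently with probability p = 1/(1+e^ε). It is ε-DP for a change of one bit.

### 3.2 Rényi Differential Privacy

A mechanism is (λ,ε)-RDP if its outputs on neighbors have Rényi divergence of order λ at most ε. It is ρ-zCDP if it is (λ,ρλ)-RDP for all λ > 1. These notions imply (ε′,δ)-DP with, respectively [19, 3],

$$\varepsilon'=\varepsilon+\frac{\ln(1/\delta)}{\lambda-1},\qquad \varepsilon'=\rho+2\sqrt{\rho\ln(1/\delta)}. \tag{2}$$

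### 3.3 Differential Privacy for Attributed Graphs

Two tables in {0,1}^{n×d} are neighbors if they differ in one cell. Two graphs are neighbors if they differ in one edge.

The neighbors of [25] differ in one edge *and* one attribute value. Our lower bounds apply to that notion too. Given a table, attach a graph whose only possible edge records the parity of the number of ones. Given a graph, attach one attribute bit that records the parity of the number of edges.

**Definition 1 (Synthesizer).** A synthesizer maps X∈{0,1}^{n×d} to a nonempty Boolean table Y with d columns. Its error is

$$\operatorname{err}(X,Y)=\max_{i,j,a,b}\left|\Pr_{R\sim X}[R_i=a,R_j=b]-\Pr_{R\sim Y}[R_i=a,R_j=b]\right|,$$

where R is a uniform row and i = j is allowed. The synthesizer is *α-accurate* if, for every X, the error is at most α with probability at least 2/3.

Throughout, n^κ ≤ d ≤ n^{1/κ} for a fixed κ∈(0,1]. Privacy and accuracy are required for all sufficiently large n. We write |x| for the Hamming weight of a string.

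### 3.4 Assumptions and Tools

All hardness assumptions are against Boolean circuits.

**Assumption L.** There are positive integers k, K, a constant c₀∈(0,1], and polynomial-time functions F_b:{0,1}^b→{0,1}^{Kb} with two properties.

1. Each output bit depends on at most k input bits.
2. For all large b, no circuit of size 2^{c₀b} finds a preimage of F_b(x) for at least half of the inputs x.

This is a weak form of the assumption studied in [1], and Goldreich's function [15] is the usual candidate. By standard hardness amplification, it implies ordinary one-way functions.

**Assumption E.** One-way functions exist, and for some c₀ > 0, 3-SAT on N variables has no circuit family of size O(2^{c₀N}). The second condition is the non-uniform exponential time hypothesis.

We use four known tools.

**(T1) Signatures [20].** One-way functions give stateless signatures that are unforgeable under chosen-message attack. A signature on an m-bit message can have length polynomial in the security parameter and log m.

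**(T2) Codes [22].** There is a systematic binary code Enc with constant rate and linear-size encoding circuits. It can be decoded in polynomial time from a constant fraction θ₀ of errors.

**(T3) Proofs of proximity [2, 6].** For each θ > 0 there are constants q and ν > 0 with the following property. A circuit of size S with input u can be converted into S(log S)^{O(1)} tests, each reading at most q fixed bits of a pair (u,π).

- If the circuit accepts u, a proof π passing all tests can be computed in polynomial time.
- If (u,π) fails less than a ν fraction of the tests, then u is within relative distance θ of an accepted input.

**(T4) Syndrome decoding [23, with random expanders].** For every small constant r > 0 and all large B, there is a binary matrix H with B columns and O(r log(1/r)B) rows. Every e with |e| ≤ rB can be recovered from He in polynomial time.

## 4 Overview

We turn an accurate private synthesizer into a fast solver for a hard constraint problem.

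**Stage 1: Certification.** Each row contains a signed instance. Accuracy and unforgeability force most synthetic rows to contain one of the signed instances.

**Stage 2: Packing.** Each row also contains a solution, stored in t nonzero cells. Accuracy forces most synthetic rows to contain an approximate solution of their instance.

**Stage 3: Erasure.** We zero those t cells in one row. By privacy, the synthesizer still solves that row's instance with probability Ω(e^{−εt}/n).

**Privacy Budget Analysis.** The certificate is long, but it is never changed. Only the packed solution is charged in (1).

**Theorem 1.** *Fix κ, ζ∈(0,1] and a polynomial bound on the running time. Let δ ≤ n^{−1−ζ}.*

*(a) Under Assumption L, there are C, c > 0 such that, for ε = ε(n) ≤ c ln n, no synthesizer within the time bound is both (ε,δ)-DP and e^{−C(1+ε)}-accurate. If δ is negligible in n, including δ = 0, then C depends only on the constants in Assumption L.*

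*(b) Under Assumption E, there is C such that, for every constant ε, no synthesizer within the time bound is both (ε,δ)-DP and exp(−(ln ln n)^C)-accurate.*

**Time Complexity Analysis.** The corresponding upper bound needs one pass over the noisy rows.

**Theorem 2.** *For every ε ≥ 1, there is an ε-DP synthesizer that uses O(nd²) arithmetic operations and has accuracy*

$$O\left(e^{-3\varepsilon/2}+\sqrt{\ln d/n}\right).$$

*It is a post-processing of randomized response.*

## 5 Attribute Synthesis

### 5.1 Hard Template Construction

All rows share the same columns, so their instances must share one constraint graph.

**Definition 2 (Template).** A template of size B and arity k is a list of B predicates, each reading at most k fixed bits of a pair (y,x). We call y the *instance* and x the *witness*. An instance is *satisfiable* if some witness satisfies all predicates. A *γ-solver* is a circuit that, on every satisfiable instance, returns a witness violating at most γB predicates.

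**Lemma 1.** *Under Assumption L, there are constants γ, η > 0 such that, for every large b, some constant-arity template of size (K+2)b has no γ-solver of size 2^{ηb}.*

*Proof.* Put η = c₀/10. Choose β∈(0,1/2) so that Hamming balls of radius βb, in dimension at most (K+2)b, have at most 2^{ηb} points. Choose an odd w such that ϑ = (1−2β)^w satisfies (1+ϑ)² ≤ 2^η. Put γ = β/(K+2) and F = F_b.

For r ≤ 2b, let L be a random r×b matrix over 𝔽₂. Its rows are independent, and each is a sum of w independent uniform unit vectors. The template Φ_L has instance (y,z) and checks the equations F(x) = y and Lx = z bit by bit. Pad it with trivial predicates to size (K+2)b. Suppose every Φ_L has a γ-solver of size 2^{ηb}. We will invert F.

For y in the image of F, define

$$S_y=F^{-1}(y),\qquad T_y=\{x':|F(x')\oplus y|\le\beta b\}.$$

Each x′ lies in at most 2^{ηb} sets T_y. For y = F(x) with x uniform, it follows that

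$$\mathbb E\,\frac{|T_y|}{|S_y|}=2^{-b}\sum_y|T_y|\le2^{\eta b}.$$

By Markov's inequality, |T_y| ≤ 2^{2ηb}|S_y| with probability 1−o(1). Fix such a y, and let r = ⌈log₂|S_y| + 5ηb⌉ ≤ 2b.

If |v| > βb, each bit of Lv equals 1 with probability at least (1−ϑ)/2, because w is odd. Comparison with independent bits of exactly that probability gives

$$\Pr[|Lv|\le\beta b]\le2^{\eta b}\left(\frac{1+\vartheta}{2}\right)^r\le2^{2\eta b-r}.$$

Call x∈S_y *isolated* if every x′∈T_y with |L(x⊕x′)| ≤ βb is within distance βb of x. By a union bound over T_y, a given x fails to be isolated with probability at most 2^{−ηb} ≤ 1/2. At most 2^{ηb} isolated points share a value Lx. Hence, for random L and uniform z, we have z = Lx for an isolated x with probability at least

$$\tfrac12|S_y|\,2^{-\eta b-r}\ge2^{-6\eta b-2}.$$

In that case (y,z) is satisfiable, and the solver's output is within βb of x. Searching this ball finds a preimage of y.

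Guess r, L and z independently 2^{7ηb} times. This inverts F with probability 1−o(1). Fix good random choices and hard-wire the corresponding solvers. The resulting circuit has size 2^{8ηb}poly(b) < 2^{c₀b}, contradicting Assumption L. ∎

**Lemma 2.** *There are γ > 0 and constant-arity templates of size N(log N)^{O(1)} with the following property. With poly(N) additional gates, a γ-solver decides satisfiability of 3-CNFs with N variables and at most N log N clauses.*

*Proof.* Pad a formula φ and an assignment a to the same length. Using sorting networks, a circuit of size N(log N)^{O(1)} checks that u = (Enc(φ),Enc(a)) and that a satisfies φ. Apply (T3) with θ = θ₀/2, and take γ = ν/2. The instance is the first half of u. The witness is the second half together with π.

Let φ be satisfiable. On input Enc(φ), a solver produces a string u whose halves are each within relative distance θ₀ of the halves of an accepted pair (Enc(φ*),Enc(a*)). Unique decoding gives φ* = φ and recovers a*. To decide satisfiability, run the solver, decode, and check the assignment. ∎

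### 5.2 Row Encoding

Fix constants k and γ, and a template of arity k and size B ≤ ln²n. Give every occurrence of an instance bit its own bit. A solver for this new template also solves the old one. We may therefore assume that y∈{0,1}^{kB} and that each bit of y is read at most once.

Fix an integer ℓ ≥ 1 and put

$$t=\lceil B/\ell\rceil,\qquad A=2^{k\ell},\qquad\text{where we require } tA\le n^\kappa/2. \tag{3}$$

A *block* is a set of columns, indexed by symbols, in which every real row has exactly one 1. The row for an instance y with satisfying witness x has two parts.

**Certificate.** Sign y, obtaining σ. Let u consist of Enc(y,σ) and several copies of y. Choose the number of copies so that their total length is between one and two times the length of the codeword.

Apply (T3), with θ = min(θ₀/3, γ/(4k)), to the circuit that checks this format and verifies the signature. Store u and its proof π. For each test, add a block whose symbols are its accepting local assignments, and mark the assignment that occurs.

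Take the security parameter to be a small enough power of n that the certificate uses at most n^κ/2 columns. The certificate does not depend on x.

**Packed witness.** Split the predicates into t groups of at most ℓ. Each group gets a block. Its symbols are the assignments, to all instance and witness bits read by the group, that satisfy the group's predicates. There are at most A symbols. Mark the one given by (y,x). This part contains exactly t ones.

Unused columns are zero.

To decode an arbitrary row R, assign each witness bit to one group that reads it, called its *owner*. If the owner's block has exactly one 1, read the bit from that symbol. Otherwise, or if no group reads the bit, set it to 0. Call the result x(R).

**Lemma 3.** *Let err(X,Y) ≤ α, and let R be a uniform row of Y. A pattern on two columns that never occurs in X occurs in R with probability at most α. A block of size s fails to have exactly one 1 in R with probability at most s²α.*

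*Proof.* The first claim is the definition of error. For the second, let Z count the ones in the block. Then 𝔼Z ≥ 1−sα and 𝔼[Z(Z−1)] ≤ s(s−1)α. Finally, 1[Z=1] ≥ Z−Z(Z−1) for every nonnegative integer Z. ∎

**Lemma 4.** *Assume one-way functions exist. There is C₀ = C₀(k,γ) such that the following holds for every polynomial-time 2^{−C₀ℓ}-accurate synthesizer M and all large n.*

*Encode any satisfying pairs (y₁,x₁),…,(y_n,x_n) as a table X, using one fresh signing key. Let R be a uniform row of M(X). With probability at least 1/2, there is an i such that (y_i,x(R)) violates at most γB predicates.*

*Proof.* Write α = 2^{−C₀ℓ}, and fix X and an output with error at most α.

A proximity test passes if its block has exactly one 1 and that symbol agrees with the tested columns. By Lemma 3, each test fails with probability at most (q+1)4^qα.

Now fix a template predicate and one copy of the instance in R. The predicate holds on that copy and x(R) if all of the following hold.

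- Its group's block has exactly one 1.
- For each witness bit it reads, the owner's block has exactly one 1, and the two symbols agree on that bit.
- For each instance bit it reads, its group's symbol agrees with the chosen copy.

A disagreement between two blocks is covered by at most A² patterns absent from X. A disagreement with one instance column is covered by at most A such patterns. By Lemma 3, the predicate fails with probability at most (2k+1)A²α.

Since A²α ≤ 2^{2k−C₀} for C₀ ≥ 2k, a large constant C₀ and Markov's inequality give both of the following with probability at least 9/10:

1. The row fails less than a ν fraction of the proximity tests.
2. Averaged over the instance copies, x(R) violates at most γB/2 predicates.

By the first property, the string u in R is θ-close to an accepted string, with some signed instance y*. Its codeword part has relative error at most 3θ ≤ θ₀, so y* and its signature can be recovered efficiently.

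The instance copies differ from y* in at most 2θkB ≤ γB/2 positions on average. Each position affects at most one predicate. Hence (y*,x(R)) violates at most γB predicates.

All this happens with overall probability at least (2/3)(9/10) = 3/5. If y* is not among the y_i, we have forged a signature. The experiment can be run by a polynomial-size circuit with a signing oracle and the pairs (y_i,x_i) as advice. A forgery therefore has negligible probability, uniformly over these pairs. ∎

### 5.3 Witness Erasure

**Lemma 5.** *In the setting of Lemma 4, suppose also that M is (ε,δ)-DP and*

$$t e^{\varepsilon t}\delta\le\frac1{4n}. \tag{4}$$

*Then the template has a γ-solver of size e^{εt}n^a. The constant a depends on the running time of M, but not on B, ℓ or ε.*

*Proof.* Fix a witness for each satisfiable instance. Let μ be any distribution on satisfiable instances, and draw y₁,…,y_n independently from μ. Let E_i be the event that (y_i,x(R)) violates at most γB predicates. By Lemma 4, some index i has Pr[E_i] ≥ 1/(2n).

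Obtain X′ by zeroing the packed witness of row i. This changes t cells. Apply (1) for each fixed X and average. By (4), when M is run on X′,

$$\Pr[E_i]\ge \tau:=\frac{e^{-\varepsilon t}}{4n}.$$

The table X′ can be built from y_i without its witness. It only needs the other pairs, the keys and random coins. Fix these, together with the coins of M and the choice of output row. We obtain a circuit of size n^{O(1)} that succeeds on instances of total μ-mass at least τ.

Apply this repeatedly, with μ uniform on the satisfiable instances not yet solved. There are at most 2^{kB} instances, so none remain after ⌈kB/τ⌉ rounds. Run all the circuits and return the witness that violates the fewest predicates. ∎

**Proof of Theorem 1.** Suppose a synthesizer as in the theorem exists, and let a be the exponent from Lemma 5.

(a) Take the template of Lemma 1 with b = ⌈(a+1)log₂n/η⌉, so that B = O(ln n). Set

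$$\ell=1+\left\lfloor\frac{4\varepsilon B}{\zeta\ln n}\right\rfloor. \tag{5}$$

Then ℓ = O(1+ε). Choose C so that e^{−C(1+ε)} ≤ 2^{−C₀ℓ}. For small enough c, condition (3) holds, and

$$\varepsilon t\le\varepsilon B/\ell+\varepsilon\le(\zeta/2)\ln n.$$

Thus te^{εt}δ ≤ Bn^{−1−ζ/2}, which gives (4). Lemma 5 yields a solver of size at most n^{a+1/2} < 2^{ηb}. This contradicts Lemma 1.

For negligible δ, take instead

$$b=\left\lceil\frac{2(a+1)\log_2n}{\eta}\right\rceil,\qquad \ell=1+\left\lfloor\frac{2\varepsilon(K+2)}{\eta\ln2}\right\rfloor.$$

For small c, condition (3) again holds and e^{εt} ≤ √n·2^{ηb/2}. This quantity is polynomial in n, so (4) holds. The solver again has size less than 2^{ηb}. Now ℓ, and hence C, does not depend on a.

(b) Fix ξ > 0. Given N, put n = ⌈2^{ξN}⌉, take the template of Lemma 2, and define ℓ by (5). For an absolute constant C and all large N, we have C₀ℓ ≤ (ln ln n)^C. Conditions (3) and (4) hold as before.

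Lemmas 2 and 5 now decide formulas with at most N log N clauses by circuits of size n^{a+1}. The sparsification lemma [17] writes any 3-CNF, in time 2^{ξN}poly(N), as a disjunction of at most 2^{ξN} formulas with O_ξ(N) clauses each. So 3-SAT has circuits of size O(2^{ξ(a+3)N}). Since ξ is arbitrary, this contradicts Assumption E. ∎

### 5.4 Attribute Generation with Repair

In this subsection, rows have entries ±1. Consider a quadratic score

$$f(x)=\sum_i h_ix_i+\sum_{i<j}w_{ij}x_ix_j,\qquad\sum_{i<j}|w_{ij}|\le1.$$

Extend w symmetrically with zero diagonal. Put W_j = Σ_i|w_{ij}|, so that Σ_jW_j ≤ 2. Let g_j(y) be the change in f when bit j of y is flipped. Flipping a different bit i changes g_j by at most 4|w_{ij}|.

**Algorithm 1: Repair(z, f, p)**

1. Set y = z and ω = 2√p.
2. Among the coordinates not yet flipped, find j maximizing g_j(y) − ωW_j.
3. If such a coordinate exists and its value is positive, flip it and return to step 2.
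4. Otherwise return y.

**Lemma 6.** *Let z be obtained from any x by flipping each bit independently with probability p. The output y of Algorithm 1 satisfies 𝔼f(y) ≥ f(x) − 16p^{3/2}.*

*Proof.* Let E be the set of noisy coordinates. Define

$$Q=\sum_{\{e,e'\}\subseteq E}|w_{ee'}|,\qquad \Lambda_j=\sum_{e\in E}|w_{ej}|-\max_{e\in E}|w_{ej}|,$$

where an empty maximum is zero. Then 𝔼Q ≤ p².

If nonnegative numbers a_e have sum s and maximum m, then

$$(s-m)^2\le s^2-sm\le s^2-\sum_e a_e^2=\sum_{e\ne e'}a_ea_{e'}.$$

It follows that

$$\mathbb E\Lambda_j^2\le p^2W_j^2. \tag{6}$$

For the analysis, maintain a set U ⊆ E of coordinates that the algorithm has not flipped. Initially U = E. Define

$$\Psi=f(y)+\sum_{e\in U}\bigl(g_e(y)-\omega W_e\bigr).$$

Flipping all of E turns z into x. Since f is quadratic, initially

$$\Psi\ge f(x)-4Q-\omega\sum_{e\in E}W_e.$$

At termination every summand over U is nonpositive, so f(y) ≥ Ψ. It remains to bound the decrease of Ψ when the algorithm flips a coordinate j. If U is empty, Ψ increases. Otherwise there are two cases.

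*Case j∈U.* Remove j from U. The change in f covers the removed summand. The other summands decrease by at most 4Σ_{e∈U}|w_{ej}| in total. Each pair in E is charged at most once, so all steps of this kind cost at most 4Q.

*Case j∉U.* Remove the element e*∈U that maximizes |w_{ej}|. The greedy choice gives

$$g_j(y)-\bigl(g_{e^*}(y)-\omega W_{e^*}\bigr)\ge\omega W_j.$$

The sum minus the maximum of nonnegative numbers is monotone under inclusion. The other summands therefore decrease by at most 4Λ_j in total. So Ψ changes by at least

$$\omega W_j-4\Lambda_j\ge-\frac{4\Lambda_j^2}{\omega W_j}.$$

There is no loss if W_j = 0. Each coordinate is flipped at most once. By (6), all steps of this kind cost at most 8p²/ω in expectation.

The total expected loss is at most 8p² + 2ωp + 8p²/ω ≤ 16p^{3/2}. ∎

To match all marginals at once, we let the score track the errors made so far. Let 𝓕 consist of the at most 2d² features ±x_i and ±x_ix_j for i < j. For χ∈𝓕, put χ̂(z) = χ(z)/(1−2p)^{deg χ}. This is an unbiased estimate of χ(x).

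**Algorithm 2: Attribute generation**

1. Apply randomized response to the rows x₁,…,x_n, obtaining z₁,…,z_n. Put η = √(ln d/n).
2. For s = 1,…,n:
   - Let π_s be the distribution on 𝓕 proportional to exp(η Σ_{r<s} v_r(χ)).
   - Put f_s = Σ_χ π_s(χ)χ and y_s = Repair(z_s, f_s, p).
   - Put v_s(χ) = χ̂(z_s) − χ(y_s).
3. Return y₁,…,y_n.

**Proof of Theorem 2.** Only step 1 reads the data, so the algorithm is ε-DP. Each row takes O(d²) operations.

The score f_s depends only on earlier rows, so it is independent of the noise in z_s. By Lemma 6,

$$\mathbb E\langle\pi_s,v_s\rangle=\mathbb E[f_s(x_s)-f_s(y_s)]\le16p^{3/2}.$$

For ε ≥ 1 we have |v_s(χ)| ≤ 6. By Hoeffding's lemma, step s increases ln Σ_χ exp(ηΣ_r v_r(χ)) by at most η⟨π_s,v_s⟩ + 18η². Hence

$$\mathbb E\max_\chi\sum_sv_s(\chi)\le16np^{3/2}+\frac{\ln(2d^2)}{\eta}+18\eta n.$$

Hoeffding's inequality also gives

$$\mathbb E\max_\chi\sum_s\bigl(\chi(x_s)-\hat\chi(z_s)\bigr)=O(\sqrt{n\ln d}).$$

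Add these bounds and divide by n. Since 𝓕 is closed under negation, the expected maximum error in a feature mean is O(p^{3/2} + √(ln d/n)). Each two-way cell indicator has the form (1±x_i)(1±x_j)/4, so its error is at most the maximum feature error. Markov's inequality and p ≤ e^{−ε} finish the proof. ∎

## 6 Graph Reconstruction

Let cn_G(u,v) count the common neighbors of u and v, so that cn_G(u,u) is the degree of u. These counts determine the Jaccard coefficients that PrivAGS uses as structural cohesiveness.

A graph synthesizer has *overlap error α* if, on every N-node graph G, it returns a simple graph H on the same nodes such that, with probability at least 2/3,

$$\max_{u,v}|\operatorname{cn}_G(u,v)-\operatorname{cn}_H(u,v)|\le\alpha N.$$

**Theorem 3.** *Consider (ε,δ)-edge-DP with δ ≤ N^{−1−ζ}, for a fixed ζ∈(0,1].*

*(a) For constant ε > 0 and unlimited time, overlap error O(√(ln N/N)) is achievable with δ = 0.*

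*(b) In polynomial time, overlap error 2e^{−ε} + O(√(ln N/N)) is achievable with δ = 0.*

*(c) Fix a polynomial time bound. Under Assumption L, there are C, c > 0 such that overlap error e^{−C(1+ε)} is impossible for ε ≤ c ln N. Under Assumption E, there is C such that overlap error exp(−(ln ln N)^C) is impossible for constant ε.*

*Proof.* Apply randomized response to all node pairs. With high probability, each node is incident to at most pN + O(√(N ln N)) flips. This proves (b).

For (a), let â be the unbiased estimate of the adjacency matrix obtained from these noisy bits. Estimate each degree by its row sum. For u ≠ v, estimate cn_G(u,v) by Σ_{w∉{u,v}} â_{uw}â_{vw}. Each estimate is an unbiased sum of independent bounded terms. With high probability, all are accurate within O(√(N ln N)). Return a graph that minimizes the maximum deviation from the estimates. Its error is at most twice this bound.

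For (c), take a table with d = ⌈√n⌉ columns. Form its bipartite incidence graph on N = n+d nodes, so that one cell corresponds to one edge. Run the graph synthesizer. Let Y be the adjacency table between the row nodes and the column nodes of H.

For column nodes u and v, the count cn_H(u,v) differs by at most d from the number of rows of Y with ones in both columns. Each two-way frequency is a constant plus a signed sum of at most three frequencies of this kind. Hence

$$\operatorname{err}(X,Y)\le3(\alpha N+d)/n\le6\alpha+O(n^{-1/2}).$$

After increasing C and decreasing c, this contradicts Theorem 1. ∎

## 7 Evaluation of the Bounds

### 7.1 Sensitivity to the Privacy Definition

**Corollary 1.** *Assume L, and fix a polynomial time bound large enough to run Algorithm 2. There is c > 0 for which the best achievable accuracy for two-way marginals is as follows. The constants in the lower bounds may depend on κ and on the time bound.*

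| Privacy for one cell | Range | Best accuracy |
|---|---|---|
| ε-DP or (ε,n^{−2})-DP | 1 ≤ ε ≤ c ln n | exp(−Θ(ε)) |
| ρ-zCDP | fixed ρ > 0 | exp(−Θ(√(ρ ln n))) |
| (λ,ε)-RDP | ε ≥ 1, λ ≥ 2, ε + (ln n)/λ ≤ c ln n | exp(−Θ(ε + (ln n)/λ)) |

*Proof.* The lower bounds follow from Theorem 1(a) and (2) with δ = n^{−2}. For the first upper bound, randomized response has error at most 2e^{−ε} + O(√(ln d/n)). Theorem 2 improves its exponent.

For the other two, put m = ⌊√n⌋. Form m groups of m rows and discard the remainder. Choose one uniform row from each group, and publish it through randomized response with parameter ε₀. The error is at most 2e^{−ε₀} + O(n^{−1/4}√(ln d)) with probability at least 2/3.

A changed row is selected with probability at most 1/m. Even if the selected indices are revealed, the Rényi divergence therefore satisfies

$$e^{(\lambda-1)D_\lambda}\le1+\frac{e^{(\lambda-1)\varepsilon_0}-1}{m}. \tag{7}$$

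For RDP, take ε₀ = ε + ln(m/2)/(λ−1). The right side of (7) is at most 1 + e^{(λ−1)ε}/2 ≤ e^{(λ−1)ε}.

For zCDP, take ε₀ = √(ρ ln m)/2. If λ ≥ ε₀/ρ, then D_λ ≤ ε₀ ≤ ρλ. Otherwise (λ−1)ε₀ ≤ (ln m)/4, and (7) gives D_λ ≤ ε₀m^{−3/4} ≤ ρ for large n. ∎

The lower bound does not cover the small Rényi orders 2 to 6 used in the experiments of [25]. At those orders, with ε ≥ 1, the sampling mechanism above has error n^{−Ω(1)}. It achieves this by publishing about √n real rows with only an n^{−Ω(1)} fraction of their bits changed. Small-order Rényi privacy for single attributes permits such a release.

### 7.2 Sensitivity to the Statistics

Call f:{0,1}^d→ℝ *Lipschitz* if flipping bit j changes f by at most c_j, for some weights with Σ_jc_j ≤ 1. Half of a two-way cell indicator is an example.

Randomized response preserves the mean of any given Lipschitz statistic within e^{−ε} + O(n^{−1/2}). With unlimited time, error O(1/(εn) + 1/n) is possible: estimate the mean with Laplace noise, then mix a maximizer and a minimizer of f. The next theorem shows that the improvement in Theorem 2 does not extend to this class.

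**Theorem 4.** *Assume one-way functions exist. There is an absolute c > 0 such that, for every fixed ε ≥ 1, no polynomial-time ε-DP synthesizer has the following guarantee. Given any table and a circuit for any Lipschitz f, it preserves the mean of f within ce^{−ε}/ε with probability at least 2/3.*

*Proof.* Put B = ⌊n^{κ/2}⌋ and Z = (1+e^{−ε})^B, so that log₂Z ≥ Be^{−ε}. Take r = c₁e^{−ε}/ε ≤ θ₀. For a small absolute c₁, the matrix H of (T4) has at most (log₂Z)/4 rows.

Use signatures of length o(B), with security parameter a small power of B. A *valid row* is a pair (x,u), padded with zeros, where u = Enc(Hx,σ) and σ is a valid signature of x. For large n, there are at most √Z possible strings u.

Define the distance between two rows as the sum of the relative Hamming distances of their two parts. Put

$$f(R)=\tfrac12\max\{0,\ r-\operatorname{dist}(R,\text{valid rows})\}.$$

This statistic is Lipschitz. It is also efficiently computable. If a valid row is within distance r, decoding u recovers Hx and σ, and syndrome decoding then recovers x.

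Draw x₁,…,x_n independently with Pr[x] = e^{−ε|x|}/Z, and form their valid rows under a fresh key. The mean of f is r/2, which is its maximum value.

Suppose the synthesizer has error at most r/4 with probability 2/3. Then a uniform output row has f > 0, and so decodes to a signed string, with probability at least 1/3. By unforgeability, there is an i such that the decoded string equals x_i with probability at least 1/(4n).

Fix the keys and the other rows. Let Q_u(x) be the probability of decoding x when row i is (0,u). Replacing (x,u) by (0,u) changes |x| cells. By pure privacy, the probability of decoding x_i is at most

$$\sum_{x,u}\frac{e^{-\varepsilon|x|}}{Z}\,\Pr[u\mid x]\;e^{\varepsilon|x|}Q_u(x)\le\frac1Z\sum_u\sum_xQ_u(x)\le Z^{-1/2}.$$

This is exponentially small in B, a contradiction. Take c = c₁/4. ∎

## 8 Conclusion

Protecting single attributes or edges makes correlations and neighborhood overlaps cheap to measure. Under Assumption L, reproducing them in polynomial time still costs a worst-case error of exp(−Θ(ε)) at every fixed ε ≥ 1, and polynomially many more records do not help. For two-way marginals, greedy repair raises the achievable exponent from 1 to 3/2.

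We have not determined the exact exponent for marginals. It also remains open whether the constant-error lower bound for marginals follows from one-way functions alone.

## References

[1] B. Applebaum. Exponentially-hard gap-CSP and local PRG via local hardcore functions. FOCS, 2017.

[2] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. SIAM J. Comput., 2008.

[3] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[4] X. Chen, S. Mauw, and Y. Ramírez-Cruz. Publishing community-preserving attributed social graphs with a differential privacy guarantee. PoPETs, 2020.

[5] V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, and D. Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. NeurIPS, 2024.

[6] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007. See also T. Mie, Short PCPPs verifiable in polylogarithmic time with O(1) queries, Ann. Math. Artif. Intell., 2009.

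[7] C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. STOC, 2009.

[8] M. Eliáš et al. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.

[9] U. Feige and S. Jozeph. Universal factor graphs. ICALP, 2012.

[10] M. Gaboardi, E. J. Gallego Arias, J. Hsu, A. Roth, and Z. S. Wu. Dual query: practical private query release for high dimensional data. ICML, 2014.

[11] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, and P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.

[12] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, and P. Manurangsi. Fixed-parameter tractability of private synthetic data generation. arXiv:2606.11283, 2026.

[13] B. Ghazi, R. Kumar, P. Manurangsi, and T. Steinke. Algorithms with more granular differential privacy guarantees. arXiv:2209.04053, 2022.

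[14] S. Ghoshal, K. Makarychev, and Y. Makarychev. Constraint satisfaction problems with advice. SODA, 2025.

[15] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC, 2000.

[16] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.

[17] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 2001.

[18] Z. Jorgensen, T. Yu, and G. Cormode. Publishing attributed social graphs with formal privacy guarantees. SIGMOD, 2016.

[19] I. Mironov. Rényi differential privacy. CSF, 2017.

[20] J. Rompel. One-way functions are necessary and sufficient for secure signatures. STOC, 1990. See also M. Naor and M. Yung, Universal one-way hash functions and their cryptographic applications, STOC, 1989, and O. Goldreich, Foundations of Cryptography, Vol. 2, Chapter 6.

[21] P. Peng and H. Xu. Differentially private synthetic graphs preserving triangle-motif cuts. arXiv:2507.14835, 2025.

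[22] D. Spielman. Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inf. Theory, 1996.

[23] M. Sipser and D. Spielman. Expander codes. IEEE Trans. Inf. Theory, 1996.

[24] J. Ullman and S. Vadhan. PCPs and the hardness of generating synthetic data. J. Cryptology, 2020.

[25] S. Ye, L. Chen, Z. Zhang, Y. Gao, Y. Wang, and X. Xu. PrivAGS: differentially private attributed graph synthesis. Proc. ACM Manag. Data 3(6), Article 351, 2025.
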